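\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{\bf A short proof of the economic cap covering theorem\\ for log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $\mu$ be a full-dimensional log-concave probability measure on $\R^n$, let $W_t$ be the set of points of half-space depth at most $t$, and let $w_\mu(t)=\mu(W_t)$. We give a short, elementary proof of Pafis's economic covering theorem, with better constants: for $0<t<1/(4e)$, the set $W_t$ is covered by at most
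$$16\,(90\sqrt n)^n\,\frac{w_\mu(t)-w_\mu(t/4)}{t}$$
half-spaces of measure at most $4t$. The leading factor is optimal up to $C^n$, with $C$ an absolute constant. The proof is a greedy selection, based on the known fact that a point of positive depth is the barycenter of a half-space or of the whole space. For $0<\varepsilon\ls1$ and $0<t<1/(2e)$, the same selection gives Pafis's covering by half-spaces of measure at most $(1+\varepsilon)t$, with the sharp factor $\varepsilon^{-(n-1)/2}$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The purpose of this note is to give a short proof of the economic cap covering theorem for log-concave measures, which is due to Pafis~\cite{Pafis-covering}. We first recall where the theorem comes from.

Let $\mu$ be a probability measure on $\R^n$. The half-space depth of a point, the wet part at level $t$, and its measure are
$$q_\mu(x)=\inf\{\mu(H):H\ni x\text{ a closed half-space}\},\qquad W_t=\{q_\mu\ls t\},\qquad w_\mu(t)=\mu(W_t).$$
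Covering $W_t$ by half-spaces of measure at most $At$ takes at least $w_\mu(t)/(At)$ of them. B\'ar\'any and Larman~\cite{Barany-Larman} proved that, for the uniform measure on a convex body and small $t$, this trivial bound is attained up to constants that depend only on $n$. Their proof builds on work of Ewald, Larman and Rogers~\cite{ELR}. It packs the wet part with the symmetric regions of Macbeath~\cite{Macbeath}, and then enlarges these regions to caps.

The theorem is a basic tool for random polytopes~\cite{Barany-Larman}, and its variants are used in polytope approximation~\cite{AFM}. B\'ar\'any, Fradelizi, Goaoc, Hubard and Rote~\cite{BFGHR} showed that the classical relation between random polytopes and wet parts can fail for general measures, and asked about log-concave ones. That case is settled in the series of papers~\cite{Giannopoulos-Pafis,Pafis-covering,Pafis-random}, the second of which extends the covering theorem itself.

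\medskip

\noindent\textbf{Main results.} From now on, log-concave measures are assumed to be full-dimensional. Our first theorem is \cite[Theorem~1.2]{Pafis-covering}, with explicit constants.

\begin{theorem}\label{th:covering}
Let $\mu$ be a log-concave probability measure on $\R^n$ and let $0<t<1/(4e)$. There are closed half-spaces $C_1,\ldots,C_N$ such that
$$W_t\subseteq\bigcup_{j=1}^N\inte(C_j)\subseteq\{q_\mu\ls4t\},\qquad \mu(C_j)\ls4t,$$
and
$$N\ls16\,(90\sqrt n)^n\,\frac{w_\mu(t)-w_\mu(t/4)}{t}.$$
\end{theorem}

In \cite{Pafis-covering} the constants that play the roles of $4$ and $1/4$ are exponentially large and exponentially small in $n$, and the leading factor is bounded by $e^{cn^2}$. Our second theorem is \cite[Theorem~1.3]{Pafis-covering}, again with explicit constants.

\begin{theorem}\label{th:near-minimal}
Let $\mu$ be a log-concave probability measure on $\R^n$, let $0<t<1/(2e)$ and let $0<\varepsilon\ls1$. There are closed half-spaces $C_1,\ldots,C_N$ such that
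$$W_t\subseteq\bigcup_{j=1}^N\inte(C_j)\subseteq\{q_\mu\ls(1+\varepsilon)t\},\qquad \mu(C_j)\ls(1+\varepsilon)t,$$
and
$$N\ls16\,(630\,n)^n\,\varepsilon^{-(n-1)/2}\,\frac{w_\mu(t)-w_\mu(t/4)}{t}.$$
For $n\gr2$, no smaller exponent than $(n-1)/2$ works for all log-concave measures.
\end{theorem}

The Gaussian measure shows that the exponent is sharp, and also that the leading factor in Theorem~\ref{th:covering} is optimal up to $C^n$ (Proposition~\ref{prop:gaussian}). We do not revisit the containment theorem or the wet-part estimates in Sections~4 and~5 of \cite{Pafis-covering}.

\medskip

The difficulty in both theorems is to find, around a point $x$ of depth $t$, a symmetric convex set on which the depth is at least of order $t$ and whose halves have measure at least of order $t$. Pafis works with a half-space of least measure through $x$, so that $x$ lies on its boundary. To reach the other side of $x$ he proves two reflection lemmas and uses the expected depth bound of~\cite{BGP}. He then shrinks the resulting Macbeath region by means of a first variation formula and a bound for the density on the half-space (see \cite[Theorems~2.5, 3.5 and~3.7]{Pafis-covering}).

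We use instead a half-space whose \emph{barycenter} is $x$. It contains $x$, so its measure is at least $t$, and a small multiple of its ellipsoid of inertia is the required set. All the steps just listed become unnecessary. Moreover, we choose the points one after another, each outside the interiors of the half-spaces already placed. Disjointness of the small sets is then a one-line computation, and the expansion lemma for Macbeath regions is not needed either. Theorem~\ref{th:near-minimal} comes from the same selection, with bounded overlap in place of disjointness.

Several ingredients are borrowed. The representation of points as barycenters of half-spaces belongs to the theory of zonoid depth of Koshevoy and Mosler~\cite{Koshevoy-Mosler}, and is stated explicitly by Kulik and Tymoshkevych~\cite{Kulik-Tymoshkevych}. Huang, Slomka and Werner~\cite{HSW} compare barycenters of caps with floating bodies. The convex function in Lemma~\ref{lem:barycenter} is the dual objective for zonoid depth; Zheng~\cite{Zheng} uses it, together with the isotropic position of a half-space, in learning theory. Giannopoulos and Pafis~\cite{Giannopoulos-Pafis} use exponential tilts with a prescribed barycenter in a related way. The estimates for isotropic densities that we need are standard; see Lov\'asz and Vempala~\cite{Lovasz-Vempala}.

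From \cite{Pafis-covering} we keep the plan of packing a shell between two depth levels, the extrapolation of log-concave tails, the passage from a level set to the whole wet part, the use of John's position, and the Gaussian example. Pushing points out along their normals, as we do in Lemma~\ref{lem:overlap}, goes back to Dudley~\cite{Dudley} and to Bronshteyn and Ivanov~\cite{Bronshteyn-Ivanov}, and is also used in~\cite{Pafis-covering}. Apart from the basic facts recalled at the start of Section~\ref{sec:depth}, and John's theorem for Theorem~\ref{th:near-minimal}, everything is proved below.

\smallskip

Section~\ref{sec:depth} constructs the ellipsoids. Section~\ref{sec:covering} proves the two theorems and ends with the Gaussian lower bound.

\section{Notation and a local depth estimate}\label{sec:depth}

We write $|\cdot|$ for the Euclidean norm, $B_2^n$ for the closed unit ball and $\vol_n$ for volume. A log-concave probability measure $\mu$ has a log-concave density and finite moments of all orders (see~\cite{BGVV}). If $X$ has law $\mu$ and $\ell$ is a non-constant affine function, then by Pr\'ekopa's theorem~\cite{Prekopa} the variable $\ell(X)$ has a log-concave density, and its tail $T(s)=\mu(\ell\gr s)$ is log-concave. The tail is continuous, and strictly decreasing where $0<T<1$.

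Since hyperplanes are null sets, $\mu(\{y:\ip{u}{y-x}\gr0\})$ is continuous in $(u,x)\in S^{n-1}\times\R^n$. The depth $q_\mu(x)$ is the minimum of this quantity over $u$. Hence $q_\mu$ is continuous, and $q_\mu(x)$ is the measure of a half-space with $x$ on its boundary. For $s>0$ the open set $\{q_\mu>s\}$ is convex, because a half-space that meets a segment contains one of its endpoints. It is bounded, because $q_\mu(x)\ls\mu(\{y:|y|\gr|x|\})$.

The goal of this section is the following estimate.

\begin{proposition}\label{prop:ellipsoid}
Let $\mu$ be a log-concave probability measure on $\R^n$ and let $q_\mu(x)=t>0$. There is an ellipsoid $E$, centered at the origin, such that
\begin{itemize}
\item[\rm(a)] $q_\mu>t/4$ on $x+E$;
\item[\rm(b)] $\mu\bigl(H\cap(x+\frac12E)\bigr)\gr c_nt$ for every closed half-space $H\ni x$, where $c_n=\frac1{16}(90\sqrt n)^{-n}$.
\end{itemize}
\end{proposition}

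The proof uses two known lemmas, and we include their short proofs. The first bound of Lemma~\ref{lem:one-dim} is Gr\"unbaum's inequality.

\begin{lemma}\label{lem:one-dim}
If a real random variable $Y$ has a log-concave density, mean $0$ and variance $1$, then $\mathbb P(Y\gr0)\gr1/e$ and $\mathbb P(Y\gr1/15)>1/4$.
\end{lemma}

\begin{proof}
Let $p$ be the density and $T$ the tail of $Y$. As $T(Y)$ is uniform on $(0,1)$, Jensen's inequality gives $\log T(0)\gr\mathbb E\log T(Y)=-1$.

Let $m$ be interior to the support. The concave function $\log T$ lies below its tangent at $m$, whose slope is $-p(m)/T(m)\ls-p(m)$. So $T(m+s)\ls T(m)e^{-sp(m)}$ for $s\gr0$. Adding the same bound for $-Y$, we get $\mathbb P(|Y-m|\gr s)\ls e^{-sp(m)}$, and hence $1\ls\mathbb E(Y-m)^2\ls2/p(m)^2$. Thus $p\ls\sqrt2$ almost everywhere, and $T(1/15)\gr1/e-\sqrt2/15>1/4$.
\end{proof}

\begin{lemma}\label{lem:barycenter}
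Let $\mu$ be a log-concave probability measure on $\R^n$ and let $q_\mu(x)>0$. There is a set $G\ni x$, either a closed half-space or $\R^n$, such that $\int_G(y-x)\,d\mu(y)=0$.
\end{lemma}

\begin{proof}
Assume that $x=0$ and consider the convex function
$$\Psi(\theta)=\int(1+\ip{\theta}{y})_+\,d\mu(y),\qquad\theta\in\R^n.$$
Since $q_\mu(0)>0$, the continuous function $u\mapsto\int\ip{u}{y}_+\,d\mu(y)$ is positive on $S^{n-1}$. Hence $\Psi(\theta)\gr c|\theta|$ for some $c>0$, and $\Psi$ attains its minimum at some $\theta$. Put $G=\{y:1+\ip{\theta}{y}\gr0\}$, so that $0\in G$. The integrand is $|y|$-Lipschitz in $\theta$, and it is differentiable at $\theta$ for $\mu$-almost every $y$. Dominated convergence gives $0=\nabla\Psi(\theta)=\int_Gy\,d\mu(y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ellipsoid}]
Take $G$ from Lemma~\ref{lem:barycenter}. Since $x\in G$, we have $\mu(G)\gr t$. The conditional measure $\nu=\mu(\,\cdot\mid G)$ has a log-concave density $g$ and barycenter $x$, and
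$$\mu\gr t\nu.$$
The statement is affinely invariant, so we may assume that $x=0$ and that the covariance matrix of $\nu$ is the identity. Let $E=\frac1{15}B_2^n$ and fix $v\in E$. By Lemma~\ref{lem:one-dim}, applied to the marginals of $\nu$, every closed half-space containing $v$ has $\nu$-measure greater than $1/4$. This proves (a).

The convex set $\{g>g(v)\}$ does not contain $v$. So there is a closed half-space $F\ni v$ with $g\ls g(v)$ on $\inte(F)$. Markov's inequality gives $\nu(\{y:|y|>3\sqrt n\})\ls1/9$, and therefore
$$\frac18<\frac14-\frac19\ls\nu\bigl(F\cap3\sqrt n\,B_2^n\bigr)\ls g(v)\,(3\sqrt n)^n\vol_n(B_2^n).$$
This lower bound for $g$ holds throughout $E$. The set $H\cap\frac12E$ has volume at least $\frac12\,30^{-n}\vol_n(B_2^n)$, so its $\nu$-measure is at least $c_n$. This proves (b).
\end{proof}

\section{Economic coverings by half-spaces}\label{sec:covering}

Fix a log-concave probability measure $\mu$ on $\R^n$, a number $0<r\ls1$ and a level $0<t<4^{-r}/e$. Put $K=\{q_\mu>t/4\}$. For each point $x$ of depth $t$, take a half-space of measure $t$ with $x$ on its boundary, and write it as $\{\ell_x\gr0\}$ with $\ell_x$ affine. We scale $\ell_x$ so that
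$$\ell_x(x)=0,\qquad\mu(\ell_x\gr0)=t,\qquad\mu(\ell_x\gr1)=t/4.$$
Then
\begin{equation}\label{eq:ell}
\ell_x<1\ \text{ on }K,\qquad\qquad\mu(\ell_x\gr-r)\ls4^rt.
\end{equation}
The first inequality holds because points of $\{\ell_x\gr1\}$ have depth at most $t/4$. The second is the log-concavity of the tail $T$ of $\ell_x$, which gives $T(0)^{1+r}\gr T(-r)\,T(1)^r$.

Call a finite sequence $x_1,\ldots,x_N$ of points of depth $t$ an \emph{$r$-sequence} if, with $\ell_i=\ell_{x_i}$,
\begin{equation}\label{eq:sequence}
\ell_i(x_j)\ls-r\qquad\text{whenever }i<j.
\end{equation}
Let $E_j$ be the ellipsoid that Proposition~\ref{prop:ellipsoid} assigns to $x_j$, and define
$$C_j=\{\ell_j\gr-r\},\qquad C_j'=\{\ell_j\gr0\}\cap\bigl(x_j+\tfrac12E_j\bigr).$$
We have $\{\ell_j\gr0\}\subseteq W_t$ and $x_j+E_j\subseteq K$. Together with \eqref{eq:ell} and Proposition~\ref{prop:ellipsoid}(b), this gives
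\begin{equation}\label{eq:sets}
\mu(C_j)\ls4^rt,\qquad C_j'\subseteq W_t\setminus W_{t/4},\qquad\mu(C_j')\gr c_nt.
\end{equation}

\begin{lemma}\label{lem:maximal}
If no point can be appended to the $r$-sequence $x_1,\ldots,x_N$, then
$$W_t\subseteq\bigcup_{j=1}^N\inte(C_j)\subseteq\{q_\mu\ls4^rt\}.$$
\end{lemma}

\begin{proof}
The second inclusion follows from $\mu(C_j)\ls4^rt$. By Lemma~\ref{lem:one-dim}, the barycenter $b$ of $\mu$ has depth at least $1/e>4^rt$. It therefore belongs to the convex set $P=\bigcap_j\{\ell_j\ls-r\}$ of uncovered points. Suppose that $P$ contains a point $y\in W_t$. Since $q_\mu$ is continuous, the segment $[b,y]\subseteq P$ contains a point of depth exactly $t$, and this point can be appended to the sequence.
\end{proof}

It remains to bound the length of an $r$-sequence.

\begin{proof}[Proof of Theorem~\ref{th:covering}]
Take $r=1$ and consider any $1$-sequence. If $i<j$ and $v\in E_j$, then $x_j+v\in K$, so \eqref{eq:ell} and \eqref{eq:sequence} give
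$$\ell_i\bigl(x_j+\tfrac12v\bigr)=\tfrac12\ell_i(x_j)+\tfrac12\ell_i(x_j+v)<-\tfrac12+\tfrac12=0.$$
Thus $\ell_i<0$ on $C_j'$, while $\ell_i\gr0$ on $C_i'$. The sets $C_j'$ are therefore pairwise disjoint, and \eqref{eq:sets} yields
$$Nc_nt\ls w_\mu(t)-w_\mu(t/4).$$
In particular there is a $1$-sequence of maximal length. Apply Lemma~\ref{lem:maximal} to it.
\end{proof}

For small $r$ the sets $C_j'$ may overlap, and the next lemma says by how much. We use John's theorem in the following form (see~\cite{BGVV}): every origin-symmetric convex body in $\R^n$ has a linear image $M$ with $B_2^n\subseteq M\subseteq\sqrt n\,B_2^n$.

\begin{lemma}\label{lem:overlap}
Let $r=\varepsilon/2$, where $0<\varepsilon\ls1$. For every $r$-sequence, each point of $\R^n$ lies in at most $(7\sqrt n)^n\varepsilon^{-(n-1)/2}$ of the sets $C_j'$.
\end{lemma}

\begin{proof}
Translate the point to the origin and suppose that $J=\{j:0\in C_j'\}$ is non-empty. Then $0\in K$, and the closure $M$ of $K\cap(-K)$ is a symmetric convex body. Choose linear coordinates in which $B_2^n\subseteq M\subseteq\sqrt n\,B_2^n$.

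Let $j\in J$. Since $-2x_j\in E_j$, both $x_j$ and $-x_j$ lie in $x_j+E_j\subseteq K$. Hence $|x_j|\ls\sqrt n$. Also $\ell_j(0)\gr0$, and $\ell_j\ls1$ on $B_2^n$ by \eqref{eq:ell}, so $|\nabla\ell_j|\ls1$. Put $u_j=\nabla\ell_j/|\nabla\ell_j|$.

Points with $\ell_i>0$ have depth less than $t$, since the tail of $\ell_i$ is strictly decreasing at $0$. So $\ell_i(x_j)\ls0$ for all $i,j$. Combining this with \eqref{eq:sequence} and $|\nabla\ell_i|\ls1$, we obtain for $i,j\in J$
\begin{equation}\label{eq:monotone}
\ip{u_i}{x_i-x_j}\gr0,\qquad\text{and}\qquad\ip{u_i-u_j}{x_i-x_j}\gr r\quad\text{if }i\ne j.
\end{equation}

Let $\delta=\sqrt\varepsilon$, and consider the points $x_j+su_j$ with $j\in J$ and $s\in\{1,1+\delta,1+2\delta,\ldots\}\cap[1,2]$. Any two of them are at distance at least $\delta$. Indeed, if $s>s'$, the first inequality in \eqref{eq:monotone} gives
$$\ip{u_i}{(x_i+su_i)-(x_j+s'u_j)}\gr s-s'\gr\delta.$$
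If $s=s'$ and $i\ne j$, the second one, with $|a+b|^2\gr4\ip{a}{b}$, gives
$$|(x_i-x_j)+s(u_i-u_j)|^2\gr4sr\gr\delta^2.$$
There are at least $|J|/\delta$ such points. The open balls of radius $\delta/2$ around them are disjoint and lie in $(\sqrt n+\frac52)B_2^n$. Comparing volumes, we get $|J|/\delta\ls\bigl((2\sqrt n+5)/\delta\bigr)^n\ls(7\sqrt n/\delta)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:near-minimal}]
Take $r=\varepsilon/2$. Then $4^r=2^\varepsilon\ls1+\varepsilon\ls2$, so $t<4^{-r}/e$. By \eqref{eq:sets} and Lemma~\ref{lem:overlap}, every $r$-sequence satisfies
$$Nc_nt\ls\sum_{j=1}^N\mu(C_j')\ls(7\sqrt n)^n\varepsilon^{-(n-1)/2}\bigl(w_\mu(t)-w_\mu(t/4)\bigr).$$
Apply Lemma~\ref{lem:maximal} to an $r$-sequence of maximal length. The sharpness of the exponent follows from Proposition~\ref{prop:gaussian} below, with $A=1+\varepsilon$ and $\log A\ls\varepsilon$.
\end{proof}

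We finish with the lower bound. The example is that of \cite[Theorem~3.21]{Pafis-covering}; here we keep track of the dimension.

\begin{proposition}\label{prop:gaussian}
Let $n\gr2$ and $A>1$, and let $\gamma_n$ be the standard Gaussian measure on $\R^n$. Let $N(t)$ be the least number of closed half-spaces of measure at most $At$ that cover its wet part $W_t$. Then
$$\liminf_{t\to0^+}\frac{t\,N(t)}{w_{\gamma_n}(t)}\gr\frac{\Gamma(n/2)}{2\sqrt\pi}\,(\log A)^{-(n-1)/2}.$$
\end{proposition}

\begin{proof}
Let $T$ be the standard normal tail, let $t<1/(2A)$, and define $\rho>0$ by $T(\rho)=t$. Then $W_t=\{x:|x|\gr\rho\}$. Suppose that the half-space $\{x:\ip{u}{x}\gr h\}$, where $|u|=1$, has measure at most $At$ and meets $\rho S^{n-1}$. Then $0<h\ls\rho$. The function
$$e^{h^2/2}\,T(h)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-hs-s^2/2}\,ds$$
decreases in $h$, so $A\gr T(h)/T(\rho)\gr e^{(\rho^2-h^2)/2}$. Every $x\in\rho S^{n-1}$ in the half-space thus satisfies $|x-hu|^2\ls\rho^2-h^2\ls2\log A$.

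It follows that $N(t)$ balls of radius $\sqrt{2\log A}$ cover $\rho S^{n-1}$. Projecting onto a hyperplane and comparing volumes, we get
$$N(t)\gr\rho^{n-1}(2\log A)^{-(n-1)/2}.$$
On the other hand, polar integration and l'H\^opital's rule show that, as $t\to0^+$,
$$\frac{w_{\gamma_n}(t)}{t}=\frac{\sqrt{2\pi}}{2^{n/2-1}\Gamma(n/2)}\cdot\frac{\int_\rho^\infty s^{n-1}e^{-s^2/2}\,ds}{\int_\rho^\infty e^{-s^2/2}\,ds}\sim\frac{\sqrt{2\pi}\,\rho^{n-1}}{2^{n/2-1}\Gamma(n/2)}.$$
Dividing the two estimates completes the proof.
\end{proof}

By Stirling's formula, for $A=4$ the lower bound is at least $(c\sqrt n)^n$, with $c>0$ an absolute constant. So the leading factor in Theorem~\ref{th:covering} cannot be improved by more than $C^n$.

\medskip

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 52A20, 52C17; Secondary 52A27, 60D05.

\smallskip

\noindent\textbf{Keywords.} Cap covering, log-concave measure, half-space depth, wet part, barycenter, ellipsoid of inertia.

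\end{document}
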